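# Hierarchically Block-Sparse Recovery Under a Typical Ordering of the Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine what coherence guarantees for hierarchical compressed sensing when the columns of an arbitrary dictionary are permuted once at random. Let $\mu$ be the coherence and $N$ the number of columns. For almost every ordering, $\ell_1$ minimization recovers all hierarchically block-sparse signals with up to order $\mu^{-2}/\log^2N$ nonzero entries, and the classical bound $\frac12(1+1/\mu)$ restricts only the number of active first-mode blocks. Its constant is asymptotically exact when the first mode has many more than $1/\mu$ blocks. This follows from a sharp threshold for arbitrary support models with prior support information. We also determine, up to logarithmic factors, when a typical ordering has the hierarchical restricted isometry property. The two thresholds differ polynomially.

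**Index Terms**—Coherence, exact recovery conditions, hierarchical compressed sensing, prior support information, random subdictionaries.

## I. Introduction

Coherence is widely used to assess measurement matrices because it is easy to compute. Its drawback is that, with $M$ measurements, it certifies recovery of only about $\sqrt M$ nonzero entries. We show that for hierarchical signals this limit is largely caused by exceptional orderings of the columns.

*Coherence conditions:* Let $y=Dx$, where $D\in\mathbb C^{M\times N}$ has unit-norm columns with $|D_i^{\rm H}D_j|\le\mu$ for $i\ne j$. Basis pursuit recovers every $K$-sparse signal if $2K<1+1/\mu$ [2], [3]. With prior support information (PSI) containing $g$ correct and $b$ incorrect indices, Herzet *et al.* [4] obtained the tight condition
$$2K-g+b<1+1/\mu. \tag{1}$$
Eldar *et al.* [5] developed the corresponding theory for blocks.

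*Hierarchical signals:* We use the signal model of Lu *et al.* [1].

**Definition 1.** Let $N=N_1\cdots N_nd$. Divide the $N$ positions into $N_1$ equal blocks of mode 1, divide each of these into $N_2$ equal blocks of mode 2, and continue to mode $n$, whose blocks have length $d$. A *hierarchical support* is obtained by activating $k_1$ blocks of mode 1, then $k_2$ children of each active block, and so on, and taking the union of the active mode-$n$ blocks. A signal is *hierarchically block-sparse* if it vanishes outside such a support. We write
$$K_t=k_1\cdots k_t,\qquad P_t=N_1\cdots N_t,\qquad K=K_nd,\qquad K_0=P_0=1.$$

Lu *et al.* derive coherence conditions for a greedy algorithm with PSI. In general these conditions depend on the signal amplitudes. Roth *et al.* [6] instead use the hierarchical restricted isometry property (HiRIP), which they establish for Gaussian and Kronecker product matrices.

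*Beyond the square root:* Average-case analyses reach nearly linear sparsity for incoherent dictionaries by drawing supports and signs at random [7]–[10]. Null space properties on one random support are studied in [11] and, for subsampled unitary matrices, in [12]. These results leave exceptional supports. Uniform guarantees at sparsity $M^{2/3-o(1)}$ are known for specially constructed matrices [13].

The hierarchical block coherence of [1] is a maximum over all ways of gathering unit blocks into groups. It therefore cannot distinguish a good arrangement of the dictionary from a bad one. Yet the arrangement is often free to choose, as when pilot sequences are assigned to users. This raises a question: *under a typical ordering of the columns, which of $k_1,\ldots,k_n,d$ must obey the bound $1/\mu$ if every signal is to be recovered?* Our contributions are as follows.

1. For any support model, the threshold is governed by the largest fraction of about $1/\mu$ random positions that one support can cover. The critical fraction is $1/2$ (**Theorem 1**), and recovery is stable (**Theorem 3**).
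2. For hierarchies with $N_1\gg1/\mu$, condition (1) remains asymptotically sharp when it counts first-mode blocks instead of entries (**Theorem 2** and **Corollary 1**). The remaining modes need only satisfy $K\lesssim\mu^{-2}/\log^2N$.
3. A random subdictionary of nearly maximal size is ill conditioned with probability only $e^{-\Omega(1/\mu)}$ (**Theorem 4**). This yields the HiRIP threshold for every hierarchy, up to logarithms (**Theorem 5**).

Section II formulates the problem. Section III gives the exact recovery conditions (ERCs), and Section IV treats noise and the HiRIP. Sections V–VII contain proofs, examples and conclusions.

## II. Preliminaries

### A. Notation

We assume $N\ge3$ and use natural logarithms. The letters $c,C$ denote positive absolute constants that may change between statements. We write $\mathbf 1_T$ for the indicator of a set $T$ and $|h|$ for the entrywise modulus of $h$. Vector inequalities are entrywise.

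Put $G=D^{\rm H}D$. Throughout, $\mu\in(0,1)$ is an upper bound on the coherence, $\Lambda$ is an upper bound on $\|D\|_2^2$, and $s$ is an integer with
$$2\le s\le\min\{N,1+1/\mu\}.$$

### B. Mathematical Formulation

Let $\sigma$ be a uniformly random permutation of $\{1,\ldots,N\}$. The matrix $D^\sigma$ has column $D_j$ in position $\sigma(j)$. The signal and the PSI may both be chosen after $\sigma$ is revealed.

A *model* $\mathcal F$ is a nonempty family of pairs $(\Xi,\Theta)$, where $\Xi$ is a nonempty support and $\Theta$ is a PSI set. Its *size* is $W=\max|\Xi\cup\Theta|$. Each pair has the weight vector
$$v=\mathbf 1_{\Xi\setminus\Theta}+\tfrac12\mathbf 1_\Theta .$$
For $w\ge0$, define
$$F_\sigma(w)=\max_{(\Xi,\Theta)\in\mathcal F}\ \sum_j v_{\sigma(j)}w_j .$$
This function is monotone, subadditive and positively homogeneous. It is at most $\min\{\|w\|_1,W\|w\|_\infty\}$.

**Definition 2.** The *covering ratio* of $\mathcal F$ is $\Phi_s(\mathcal F)=\mathbb E F_\sigma(\mathbf 1_T/s)$, where $T$ is any set of $s$ indices.

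Without PSI, this is the expected largest fraction of $s$ random positions lying in one support. It does not involve $D$.

Let $\mathcal H$ be the model of hierarchical supports with $\Theta=\emptyset$. Given PSI, call an active mode-$t$ block $B$ *good* if $\Xi\cap B\subseteq\Theta$. Call an inactive mode-$t$ block *bad* if it meets $\Theta$. The model $\mathcal H_t(g,b)$ consists of the pairs with $\Xi$ hierarchical, $|\Theta\setminus\Xi|\le K$, at least $g$ good blocks, and at most $b$ bad blocks. Its size is at most $2K$.

### C. Recovery Algorithm

Given $y=D^\sigma x+\omega$ with $\|\omega\|_2\le\xi$, we use the program of Vaswani and Lu [14]:
$$\min_z\|z_{\Theta^c}\|_1\quad\text{subject to}\quad\|D^\sigma z-y\|_2\le\xi. \tag{2}$$
It needs no knowledge of the hierarchy, and it is basis pursuit when $\Theta=\emptyset$. We say that $D^\sigma$ *recovers* $\mathcal F$ if, for $\xi=0$, every $(\Xi,\Theta)\in\mathcal F$ and every $x$ vanishing outside $\Xi$, the unique minimizer is $x$.

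## III. Main Results

### A. Useful Foundations

The next three lemmas are known tools, proved in the Appendix in the forms we need. The first is Maurey's empirical method, as used in [15]. The second is the martingale method for permutations [16]. The third is a case of Talagrand's inequality for the two-point space [17, Sec. 2.3].

**Lemma 1.** Let $H\in\mathbb C^{N\times N}$ have entries of modulus at most $1/s$, and let $0<\gamma\le1/s$. There is a set $\mathcal N_\gamma$ with $\log|\mathcal N_\gamma|\le C(s\gamma)^{-2}\log^2N$ such that every $Hh$ with $\|h\|_1\le1$ is within $\ell_\infty$ distance $\gamma$ of $\mathcal N_\gamma$.

**Lemma 2.** Let $A\subseteq A'$. Suppose $w\ge0$ equals $a$ on $A'\setminus A$ and is at most $a$ outside $A'$. Put
$$X=\mathbb E\big[F_\sigma(w)\mid\sigma|_{A'}\big]-\mathbb E\big[F_\sigma(w)\mid\sigma|_A\big].$$
For $\tau>0$, each of $X$ and $-X$ exceeds $a\sqrt{|A'\setminus A|\,\tau/2}$ with probability at most $e^{-\tau}$.

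Let $R_p$ contain each index independently with probability $p$.

**Lemma 3.** Let $\mathcal G$ be a nonempty family of index sets closed under taking subsets, and put $\phi(R)=\min_{R'\in\mathcal G}|R\setminus R'|$. For $0<q\le p<1$,
$$\mathbb E\,(p/q)^{\phi(R_q)}\le1/\mathbb P(R_p\in\mathcal G).$$

Our main estimate says that a typical ordering treats all null vectors, simultaneously, almost as well as it treats one flat vector on $s$ entries.

**Proposition 1.** Let $0<\eta\le1/8$ and $W\le c\eta^7s^2/\log^2N$. With probability at least $1-e^{-\eta^3s}$, every $h\in\mathbb C^N$ satisfies
$$F_\sigma(|h|)\le\big(\Phi_s(\mathcal F)+7\eta\big)\|h\|_1+\frac{3\sqrt W}{\eta}\|Dh\|_2. \tag{3}$$

### B. Exact Recovery Conditions

**Theorem 1.** Let $\mathcal F$ have size $W$, and let $0<\varepsilon<1/2$.

(a) If
$$\Phi_s(\mathcal F)\le\tfrac12-\varepsilon\quad\text{and}\quad W\le\frac{c\,\varepsilon^7s^2}{\log^2N}, \tag{4}$$
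then $D^\sigma$ recovers $\mathcal F$ with probability at least $1-e^{-(\varepsilon/14)^3s}$.

(b) If $\Phi_s(\mathcal F)\ge\frac12+\varepsilon$ and some $s$ columns of $D$ sum to zero, then $D^\sigma$ recovers $\mathcal F$ with probability at most $e^{-2\varepsilon^2s}$.

*Remark 1.* The $s$ vertices of a regular simplex sum to zero and have coherence $1/(s-1)$. Their direct sum with any dictionary of no larger coherence is an example for (b). Thus $1/2$ is the exact threshold for dictionaries of coherence at most $1/(s-1)$.

The size condition is optimal up to $\log^2N$ for fixed $\varepsilon$. Indeed, recovery without PSI requires $W\le M$, and there are dictionaries with $M=O(s^2)$ and polynomially many columns (Section VI).

We next evaluate the covering ratio of a hierarchy.

**Theorem 2.** For $1\le t\le n$, $0\le g\le K_t$ and $0\le b\le K$,
$$\Phi_s(\mathcal H_t(g,b))\le\frac{2K_t-g+b}{2s}+\frac{s}{2P_t}, \tag{5}$$
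$$\Phi_s(\mathcal H)\le\frac{K_t}{P_t}+\sqrt{\frac{K_t}{s}}. \tag{6}$$
If $t=1$ and $k_1+b\le s$, then also
$$\Phi_s(\mathcal H_1(g,b))\ge\frac{2k_1-g+b}{2s}-\frac{s}{2N_1}. \tag{7}$$
With $g=b=0$, bounds (5) and (7) hold for $\mathcal H$ as well.

Substitution into Theorem 1 answers the question of Section I.

**Corollary 1.** Let $0<\varepsilon<1/3$, $N_1\ge s/\varepsilon$, $g\le k_1$ and $b\le K\le c\varepsilon^7s^2/\log^2N$. If
$$2k_1-g+b\le(1-3\varepsilon)s, \tag{8}$$
then $D^\sigma$ recovers $\mathcal H_1(g,b)$ with probability at least $1-e^{-(\varepsilon/14)^3s}$. If $2k_1-g+b\ge(1+3\varepsilon)s$ and $k_1+b\le s$, then the dictionaries of Remark 1 fail with probability at least $1-e^{-2\varepsilon^2s}$.

*Remark 2.* Condition (8) involves neither the signal amplitudes nor $\|D\|_2$. It also describes the effect of inaccurate PSI. Within the budget $|\Theta\setminus\Xi|\le K$, incorrect indices inside active blocks cost nothing. All the incorrect indices inside one inactive block together cost one unit.

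## IV. Further Discussions

### A. Recovery Under Noise

**Theorem 3.** Assume (4). With the probability in Theorem 1(a), for all $(\Xi,\Theta)\in\mathcal F$, all $x\in\mathbb C^N$ and all $\|\omega\|_2\le\xi$, every minimizer $\hat x$ of (2) satisfies
$$\|\hat x-x\|_1\le\frac2\varepsilon\|x_{(\Xi\cup\Theta)^c}\|_1+\frac{168}{\varepsilon^2}\sqrt W\,\xi .$$

### B. Hierarchical Restricted Isometry

The HiRIP constant of $D^\sigma$ is the least $\delta$ such that $\big|\|D^\sigma x\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all hierarchically block-sparse $x$.

For $m$ random columns and fixed $\delta$, the bounds of [8], [18] give a failure probability of order $N\exp(-c_\delta\min\{1/\mu,N/(m\Lambda)\})$. This is only polynomially small when $m\asymp N/(\Lambda\log N)$, which is too weak for a union bound over supports. The next theorem removes the second term of the minimum in that range.

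**Theorem 4.** Let $0<\delta<1$ and $\mu\log N\le c\delta$. For a uniformly random set $R$ of $m$ columns,
$$\mathbb P\big(\|D_R^{\rm H}D_R-I\|_2>\delta\big)\le4\left(\frac{Cm\Lambda\log N}{\delta^2N}\right)^{\delta/(12\mu)}.$$

**Theorem 5.** (a) Let $0<\delta<1$ and $\mu\log N\le c\delta$. Suppose that a mode $t$ and an integer $k\ge K_t$ satisfy
$$k\log\frac{eP_t}{k}\le\frac{\delta}{24\mu}\quad\text{and}\quad\frac{k}{P_t}\le\frac{c\,\delta^2}{\Lambda\log N}. \tag{9}$$
With probability at least $1-4e^{-\delta/(24\mu)}$, every union of $k$ mode-$t$ blocks of $D^\sigma$ has Gram matrix within $\delta$ of the identity. In particular, the HiRIP constant is at most $\delta$.

(b) Suppose that $K\ge6/\mu$ and that every $t\in\{0,\ldots,n\}$ satisfies
$$K_t\ge\frac6\mu\quad\text{or}\quad\frac{K_t}{P_t}\ge\frac{24}{\Lambda}. \tag{10}$$
There is an $(M+1)\times N$ matrix $\widetilde D$ with unit-norm columns, coherence at most $2\mu$ and $\|\widetilde D\|_2^2\le2\Lambda$, such that $\widetilde D^\sigma$ has HiRIP constant at least $1$ with probability at least $1-e^{-3/(4\mu)}$.

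*Remark 3.* If $K\le\delta/\mu$, every ordering has HiRIP constant at most $\delta$ by Gershgorin's theorem. Otherwise, for fixed $\delta$, conditions (9) and (10) are complementary up to constants and logarithms. Taking $k=3K_t$ in (a) controls unions of three supports, as thresholding algorithms such as that of [6] require.

### C. Favorable Hierarchical Structures

For their algorithm, Lu *et al.* [1] single out the pattern $k_1=\cdots=k_{n-1}=1$. Under a typical ordering, much less is needed for (2). If some mode has $K_t\le P_t/4$ and $K_t\le s/25$, then (6) gives $\Phi_s(\mathcal H)\le0.45$. Every such pattern admits total sparsity of order $s^2/\log^2N$, however the remaining sparsity is distributed.

## V. Proofs of Theorems

### A. Proof of Proposition 1

Write $\Phi=\Phi_s(\mathcal F)$ and $\Gamma=2W/\eta^2$. We first show that, with the stated probability,
$$\|h\|_1\le1,\quad\|Gh\|_\infty\le1/\Gamma\quad\Longrightarrow\quad F_\sigma(|h|)\le\Phi+7\eta. \tag{11}$$

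Set $H=I-\frac{s-1}{s}G$. Its diagonal entries equal $1/s$, and its other entries have modulus at most $(s-1)\mu/s\le1/s$. For $h$ as in (11), the vector $u=Hh$ therefore satisfies
$$\|u\|_\infty\le1/s,\qquad\|u-h\|_\infty\le\eta^2/(2W).$$
If $W\le\eta s$, then $F_\sigma(|h|)\le W\|h\|_\infty\le2\eta$, and (11) holds. Assume from now on that $W>\eta s$.

***Step 1: rounding.*** We round on a geometric scale, in the spirit of [19]. Put $\lambda_i=(1-\eta)^i/s$, and let $L\ge1$ be the least index with $\lambda_L\le\eta/W$. Then $\lambda_{L+1}\ge\eta/(2W)$, so $\|u-h\|_\infty\le\eta\lambda_{L+1}$. Since $W\le N$, we also have
$$L\le1+\eta^{-1}\log(N/\eta)\le C\eta^{-2}\log N.$$

For $1\le i\le L$, let $\gamma_i=\eta\lambda_i/2$. By Lemma 1, choose $u^i\in\mathcal N_{\gamma_i}$ within $\gamma_i$ of $u$, and set $A_i=\{j:|u^i_j|>\lambda_i-\gamma_i\}$. Then
$$\{j:|u_j|>\lambda_i\}\subseteq A_i\subseteq\{j:|u_j|>\lambda_{i+1}\}.$$
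Thus the sets $A_i$ increase. Put $A_0=\emptyset$ and $m_i=|A_i\setminus A_{i-1}|$. Let $w$ equal $\lambda_{i+2}$ on $A_i\setminus A_{i-1}$ and vanish outside $A_L$.

On $A_i\setminus A_{i-1}$ we have $\lambda_{i+1}<|u_j|\le\lambda_{i-1}$, and hence $|h_j|\ge\lambda_{i+2}$. Outside $A_L$ we have $|u_j|\le\eta/W$. Consequently
$$w\le|h|\le(1-\eta)^{-3}w+2\eta/W.$$
In particular, $F_\sigma(w)\le\|w\|_1\le1$. Since $(1-\eta)^{-3}\le1+4\eta$, we obtain
$$F_\sigma(|h|)\le F_\sigma(w)+6\eta. \tag{12}$$

***Step 2: the mean.*** We have $0\le w\le1/s$, $\|w\|_1\le1$ and $s\le N$. Hence $w$ is dominated by a vector with entries in $[0,1/s]$ and sum $1$. Such a vector is a convex combination of vectors $\mathbf 1_T/s$ with $|T|=s$. By monotonicity and convexity, each fixed $w$ satisfies
$$\mathbb EF_\sigma(w)\le\Phi. \tag{13}$$

***Step 3: uniformity.*** For each fixed $w$ that can arise in Step 1, write
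$$F_\sigma(w)-\mathbb EF_\sigma(w)=\sum_{i=1}^LX_i,$$
where
$$X_i=\mathbb E\big[F_\sigma(w)\mid\sigma|_{A_i}\big]-\mathbb E\big[F_\sigma(w)\mid\sigma|_{A_{i-1}}\big].$$

Permuting the entries of $w$ outside $A_i$ changes neither conditional expectation. As a function of $\sigma$, the increment $X_i$ is therefore determined by the sets $A_1,\ldots,A_i$ and the *sizes* $m_{i+1},\ldots,m_L$. The locations of the lighter entries need not be counted.

The number $Z_i$ of possible $i$th increments is thus at most $(N+1)^L\prod_{j\le i}|\mathcal N_{\gamma_j}|$. Using $\sum_{j\le i}\lambda_j^{-2}\le\eta^{-1}\lambda_i^{-2}$ and $s\lambda_i\le1$, we get
$$\log(LZ_i)\le\kappa_i:=\frac{C_1\log^2N}{\eta^3s^2\lambda_i^2}$$
for an absolute constant $C_1$.

Apply Lemma 2 with $\tau_i=\kappa_i+\eta^3s$ and take a union bound. With probability at least $1-e^{-\eta^3s}$, all possible increments satisfy $X_i\le\lambda_{i+2}\sqrt{m_i\tau_i/2}$. Since $\sum_i\lambda_{i+2}m_i=\|w\|_1\le1$, the Cauchy–Schwarz inequality gives
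$$\sum_iX_i\le\Big(\frac12\sum_i\lambda_i\tau_i\Big)^{1/2}.$$
Now $\sum_i\lambda_i\le1/(\eta s)$ and $\sum_i\lambda_i^{-1}\le1/(\eta\lambda_L)\le2W/\eta^2$. Hence
$$\sum_i\lambda_i\tau_i\le\frac{2C_1W\log^2N}{\eta^5s^2}+\eta^2\le2\eta^2,$$
provided $c\le1/(2C_1)$. Thus $\sum_iX_i\le\eta$ for all $w$ simultaneously. Together with (12) and (13), this proves (11).

***Step 4: arbitrary vectors.*** Put $\rho=\min\{1,\Phi+7\eta\}$. On the event (11), every $h$ satisfies
$$F_\sigma(|h|)\le\rho\|h\|_1+\Gamma\|Gh\|_\infty. \tag{14}$$
This follows by scaling if $\Gamma\|Gh\|_\infty\le\|h\|_1$, and from $F_\sigma(|h|)\le\|h\|_1$ otherwise.

If $Dh=0$, then (14) gives (3). Otherwise set $\theta=\|Dh\|_2/\sqrt\Gamma$, and let $f$ minimize $\frac12\|D(h-f)\|_2^2+\theta\|f\|_1$. Optimality gives $\|G(h-f)\|_\infty\le\theta$. Comparison with $f=0$ gives $2\|f\|_1\le\|Dh\|_2^2/\theta$. Applying (14) to $h-f$ yields
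$$F_\sigma(|h|)\le\rho\|h\|_1+2\|f\|_1+\Gamma\theta\le\rho\|h\|_1+2\sqrt\Gamma\,\|Dh\|_2.$$
Since $2\sqrt\Gamma\le3\sqrt W/\eta$, this proves (3). ∎

### B. Proofs of Theorems 1 and 3

Assume (4), and apply Proposition 1 with $\eta=\varepsilon/14$. Let $z=\hat x-x$ and $\Omega=(\Xi\cup\Theta)^c$. Since $x$ is feasible in (2),
$$\|D^\sigma z\|_2\le2\xi,\qquad\|z_\Omega\|_1\le\|z_{\Xi\setminus\Theta}\|_1+2\|x_\Omega\|_1.$$
Put $h_j=z_{\sigma(j)}$, so that $Dh=D^\sigma z$. Then
$$\begin{aligned}\|z\|_1&\le2\|z_{\Xi\setminus\Theta}\|_1+\|z_\Theta\|_1+2\|x_\Omega\|_1\\&\le2F_\sigma(|h|)+2\|x_\Omega\|_1\\&\le(1-\varepsilon)\|z\|_1+168\,\varepsilon^{-1}\sqrt W\,\xi+2\|x_\Omega\|_1.\end{aligned}$$
This proves Theorem 3. Its noiseless case is Theorem 1(a).

For Theorem 1(b), let $T$ index the $s$ columns that sum to zero. Apply Lemma 2 with $A=\emptyset$, $A'=T$ and $w=\mathbf 1_T/s$. With probability at least $1-e^{-2\varepsilon^2s}$, we have $F_\sigma(w)\ge1/2$. The null vector $z=\mathbf 1_{\sigma(T)}$ of $D^\sigma$ then satisfies $\|z_{\Xi\setminus\Theta}\|_1\ge\|z_\Omega\|_1$ for some pair in $\mathcal F$.

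Let $x$ equal $z$ on $\Xi$ and vanish elsewhere. Then $x-z$ has the same measurements as $x$, and its objective value $\|z_\Omega\|_1$ is no larger. Thus $x$ is not the unique minimizer. ∎

### C. Proof of Theorem 2

Draw $s$ distinct random positions, and let $Y_B$ be the number falling in the mode-$t$ block $B$. The number $V=\sum_B\binom{Y_B}{2}$ of pairs sharing a block satisfies $\mathbb EV\le s^2/(2P_t)$.

For a pair in $\mathcal H_t(g,b)$, let $v_B$ be the maximum of $v$ on $B$. It is at most $1/2$ on good and bad blocks, at most $1$ on the other active blocks, and zero elsewhere. Hence
$$\sum_Bv_BY_B\le\sum_Bv_B+V\le K_t-\frac g2+\frac b2+V.$$
Taking expectations and dividing by $s$ gives (5).

Any $K_t$ blocks contain at most
$$\frac{K_ts}{P_t}+\Big(K_t\sum_B(Y_B-s/P_t)^2\Big)^{1/2}$$
of the positions. Since $\operatorname{Var}Y_B\le s/P_t$, Jensen's inequality gives (6).

For (7), keep one position from each occupied first-mode block. At least $s-V$ positions remain. Assign up to $k_1-g$ of them to active blocks without PSI, up to $g$ to good blocks, and up to $b$ to bad blocks. This is possible because a support can contain any one prescribed position in each active first-mode block. Since $k_1+b\le s$, at most $V$ assignments remain unfilled. The covered weight is therefore at least $k_1-g+(g+b)/2-V$, which gives (7). When $g=b=0$, this construction uses $\Theta=\emptyset$. ∎

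### D. Proof of Theorem 4

We show that a typical subdictionary stays well conditioned when any set of order $\delta/\mu$ columns is added. Lemma 3 then amplifies the probability.

Put $Q=G-I$ and
$$J=\lceil\log(100N)\rceil,\qquad r_0=\Big\lfloor\frac{\delta}{6\mu J}\Big\rfloor,\qquad r=Jr_0,\qquad p=\frac{c_1\delta^2}{\Lambda\log N},$$
where $c_1$ is a small absolute constant. The hypothesis ensures $r_0\ge1$, so $\delta/(12\mu)\le r\le\delta/(6\mu)$. We may assume $r<N$, since otherwise $\|Q\|_2\le\mu N<\delta$.

Let $\mathcal G$ consist of the sets $R$ satisfying
$$\|Q_{R,R}\|_2\le\delta/2,\qquad\max_{|T|\le r}\|Q_{R,T}\|_2\le\delta/2. \tag{15}$$
This family is closed under taking subsets. We claim that $\mathbb P(R_p\in\mathcal G)\ge1/2$.

Tropp's bound for random principal submatrices [8, Thm. 1.1] implies that a Hermitian matrix $Q$ with zero diagonal satisfies
$$\mathbb E\|Q_{R_p,R_p}\|_2\le C\Big(\max_{i,j}|Q_{ij}|\log N+\sqrt{p\log N}\,\max_j\|Q_j\|_2+p\|Q\|_2\Big).$$
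Here $|Q_{ij}|\le\mu$, $\|Q_j\|_2\le\sqrt\Lambda$ and $\|Q\|_2\le\Lambda$. For small $c$ and $c_1$, Markov's inequality shows that the first condition in (15) fails with probability at most $1/4$.

For the second condition, fix a unit vector $u$ supported on $r_0$ indices. Then $|(Qu)_j|^2\le\mu^2r_0$ and $\|Du\|_2^2\le1+\mu r_0\le2$. Therefore
$$\|Qu\|_2^2=\|Gu\|_2^2-2\|Du\|_2^2+1\le3\Lambda.$$
Let $Y=\sum_{j\in R_p}|(Qu)_j|^2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{Y/(\mu^2r_0)}\le e^{6p\Lambda/(\mu^2r_0)}$. Hence
$$\mathbb P\big(Y>6p\Lambda+\mu^2r_0^2J\big)\le(100N)^{-r_0}.$$

There are at most $N^{r_0}$ supports, and each complex unit sphere has a $1/2$-net of size at most $25^{r_0}$. With probability at least $3/4$, all sets with $|T|\le r_0$ therefore satisfy
$$\|Q_{R_p,T}\|_2^2\le24p\Lambda+4\mu^2r_0^2J.$$
Splitting a set of size at most $r$ into $J$ such sets gives
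$$\max_{|T|\le r}\|Q_{R_p,T}\|_2^2\le24p\Lambda J+4\mu^2r^2\le\delta^2/4$$
for small $c_1$. This proves the claim.

If $\phi(R)\le r$, then $R$ is a disjoint union of some $R'\in\mathcal G$ and a set $T$ with $|T|\le r$. In that case
$$\|Q_{R,R}\|_2\le\max\{\delta/2,\mu r\}+\|Q_{R',T}\|_2\le\delta.$$
For $q=m/N\le p$, Lemma 3 and Markov's inequality now give
$$\mathbb P\big(\|Q_{R_q,R_q}\|_2>\delta\big)\le2(q/p)^r.$$
This event is increasing in the set, and $m$ is a median of $|R_q|$. Passing to a uniform set of size $m$ thus costs at most a factor $2$. The theorem follows with $C=1/c_1$, and it is trivial when $q>p$. ∎

### E. Proof of Theorem 5

(a) A fixed union of $k$ blocks receives a uniformly random set of $kN/P_t$ columns. By Theorem 4 and the second condition in (9), it fails with probability at most $4e^{-\delta/(12\mu)}$. There are at most $(eP_t/k)^k\le e^{\delta/(24\mu)}$ such unions.

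(b) Mark $\ell=\min\{N,\lfloor\Lambda/\mu\rfloor\}$ columns. Let $\widetilde D_j=(\sqrt\mu,\sqrt{1-\mu}\,D_j)$ for marked $j$, and $\widetilde D_j=(0,D_j)$ otherwise. The coherence is at most $2\mu$, and $\|\widetilde D\|_2^2\le\mu\ell+\Lambda\le2\Lambda$.

Put $r=\lceil2/\mu\rceil\le3/\mu$. A constant unit vector on $r$ marked columns has an image of squared norm at least $\mu r\ge2$. It therefore suffices to find a hierarchical support containing $r$ marked columns. This is immediate if $\ell=N$, so assume $\ell=\lfloor\Lambda/\mu\rfloor\ge\Lambda/(2\mu)$.

Regard single positions as mode $n+1$, with $k_{n+1}=N_{n+1}=d$. Let $t\ge1$ be the first mode with $K_t\ge6/\mu$. Then $K_t\ge2r$, and (10) gives $K_{t-1}/P_{t-1}\ge24/\Lambda$. Fix the $K_{t-1}$ active mode-$(t-1)$ blocks of any hierarchical support, and call them parents.

Reveal the positions of the marked columns one at a time. A child of a parent is *available* if it contains no accepted column and its parent contains fewer than $k_t$ accepted columns. Accept a column when it lands in an available child. The accepted columns always lie in one hierarchical support.

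A parent with $a$ accepted columns has at most $aN_t/k_t$ unavailable children, and there are $K_tN_t/k_t$ children in total. Until $r$ columns have been accepted, at least half of these children are therefore available. Available children contain no revealed columns. Each new column is thus accepted with conditional probability at least $K_{t-1}/(2P_{t-1})\ge12/\Lambda$.

The failure probability is consequently at most $\mathbb P(\operatorname{Bin}(\ell,12/\Lambda)<r)$. This binomial variable has mean at least $6/\mu\ge2r$, so Chernoff's bound gives $e^{-3/(4\mu)}$. ∎

## VI. Examples

For prime $M$, consider the vectors $M^{-1/2}(e^{2\pi\mathrm if(x)/M})_{x\in\mathbb F_M}$, where $f$ ranges over polynomials of bounded degree with $f(0)=0$. They form a union of orthonormal bases, with coherence $O(M^{-1/2})$ by Weil's bound. Selecting columns one basis at a time gives, for any polynomially large $N\ge M$, a dictionary for which we may take
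$$\mu\asymp M^{-1/2},\qquad\Lambda\asymp N/M. \tag{16}$$

*One mode.* Let $n=1$, $N\asymp M^2$ and $d\asymp\sqrt M/\log^2M$. For any dictionary satisfying (16), Corollary 1 gives uniform recovery of order $M/\log^2M$ entries under a typical ordering.

Compare the condition $k_1d<\frac12\big(\mu_B^{-1}+d-(d-1)\nu/\mu_B\big)$ of [5]. Here $d\mu_B$ is the largest spectral norm of an off-diagonal block of $G$, and $\nu$ is the largest coherence within a block. The condition forces $(d-1)\nu<1$, and then
$$N^2/M\le\|G\|_F^2\le2N+N^2d\mu_B^2.$$
It therefore certifies only $O(\sqrt{dM})=O(M^{3/4})$ entries, whatever the dictionary and ordering.

*Many modes.* Let $d=1$, and let all modes have the same fixed parameters $2\le k_1<N_1$. Put $\alpha=\log k_1/\log N_1$, so that $K=N^\alpha$. Let $n\to\infty$ with $M\asymp K^\beta$ and $0<\beta<1/\alpha$. Over all dictionaries satisfying (16), the critical exponents are as follows.

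| Requirement | Guaranteed if | Can fail if |
|---|---|---|
| $\ell_1$ recovery, every ordering | $\beta>2$ | $\beta<2$ |
| HiRIP, typical ordering | $\beta>2/(1+\alpha)$ | $\beta<2/(1+\alpha)$ |
| $\ell_1$ recovery, typical ordering | $\beta>1$ | $\beta<1$ |

The first row follows from (1) and from placing half of a simplex inside one support. The last follows from Section IV-C and the necessary condition $M\ge K$.

For the middle row, note that $K_t/P_t=K_t^{1-1/\alpha}$. When $\beta\le2$, the largest $K_t$ allowed by the first condition in (9) is $M^{1/2-o(1)}$. Comparing $M^{(1-1/\alpha)/2}$ with $1/\Lambda\asymp M/N$ in (9) and (10) gives the exponent $2/(1+\alpha)$. Remark 3 covers $\beta>2$. In particular, for $1<\beta<2/(1+\alpha)$, every signal is stably recovered although the HiRIP may fail.

## VII. Conclusions

Under a typical ordering of any incoherent dictionary, the bound $1/\mu$ limits the number of active coarse blocks, while the total sparsity can reach order $\mu^{-2}/\log^2N$. We found the exact threshold for $\ell_1$ recovery, including PSI, and the more demanding HiRIP threshold up to logarithms.

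The results concern large dictionaries, and the constants have not been optimized. We do not certify an individual ordering, and we make no claim about the greedy algorithm of [1]. Whether both logarithms in (4) are necessary remains open.

## Appendix

### A. Proof of Lemma 1

Every $h$ with $\|h\|_1\le1$ is the mean of a random vector taking values among the $4N$ points $\pm\sqrt2e_j$ and $\pm\mathrm i\sqrt2e_j$. Let $\tilde h$ be the average of $m$ independent copies. Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mathbb P\big(\|H\tilde h-Hh\|_\infty>\gamma\big)\le4Ne^{-ms^2\gamma^2/8}.$$
This is less than $1$ for $m=\lceil8(s\gamma)^{-2}\log(5N)\rceil$. Let $\mathcal N_\gamma$ consist of the at most $(4N)^m$ possible vectors $H\tilde h$. ∎

### B. Proof of Lemma 2

Reveal $\sigma(j)$ for $j\in A'\setminus A$ one index at a time. The conditional laws for two possible values of $\sigma(j)$ are coupled by transposing those two positions. This exchanges $j$ with an unrevealed index of weight in $[0,a]$. Since $0\le v\le1$, it changes $F_\sigma(w)$ by at most $a$. Each martingale difference therefore has conditional range at most $a$, and the Azuma–Hoeffding inequality applies. ∎

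### C. Proof of Lemma 3

Induct on the number of indices, the case of none being trivial. Let $\mathcal G_0\supseteq\mathcal G_1$ be the sections of $\mathcal G$ with the last index absent and present. Write their probabilities at density $p$ as $a>0$ and $\rho a$, and put $\rho'=\max\{\rho,q/p\}\le1$.

If $R_q$ omits the last index, the conditional expectation of $(p/q)^\phi$ is at most $1/a$. If it contains that index, we may use $\mathcal G_1$, or delete the index and use $\mathcal G_0$. The conditional expectation is then at most $\min\{1/(\rho a),p/(qa)\}=1/(\rho'a)$.

Also $\mathbb P(R_p\in\mathcal G)\le a(1-p(1-\rho'))$. Since $q/\rho'\le p$,
$$\mathbb E(p/q)^{\phi(R_q)}\cdot\mathbb P(R_p\in\mathcal G)\le\big(1+p(1-\rho')\big)\big(1-p(1-\rho')\big)\le1.\qquad∎$$
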